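# Reachable states and barren plateaus of QAOA on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** On which graphs does deep QAOA for MaxCut, with its usual shared angles, have a barren plateau? Earlier answers cover paths, cycles, complete graphs, dense random graphs, generic weights and some asymmetric constructions. They leave open the standard benchmark, regular graphs of fixed degree. For every connected graph other than a path or a cycle, we determine the reachable states and the limiting loss variance in terms of the invariant subspace generated by the initial state. We then prove that, at bounded degree, the dimension of this subspace is exponential in the number of vertices of degree at least three. Hence, for each fixed $d\ge3$, all connected $d$-regular graphs have a barren plateau, whatever their symmetries. Among connected graphs of bounded degree, only paths and cycles can keep an inverse-polynomial variance.

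## 1 Introduction

Given a connected simple graph $G=(V,E)$ on $n$ vertices, the **quantum approximate optimization algorithm** (QAOA) [8] places a qubit on each vertex and uses the Hamiltonians
$$B=\sum_{v\in V}X_v,\qquad C=\sum_{uv\in E}Z_uZ_v .$$
At depth $p$, its state and its training loss are
$$|\theta\rangle=e^{-i\beta_pB}e^{-i\gamma_pC}\cdots e^{-i\beta_1B}e^{-i\gamma_1C}|+\rangle,\qquad \ell_p(\theta)=\langle\theta|C|\theta\rangle,$$
where $|+\rangle$ is the uniform superposition. This paper concerns the flatness of the loss at a random initialization.

**Problem 1 (Barren plateaus of QAOA).** Draw all angles independently and uniformly from $[0,2\pi)$, and put
$$\sigma^2(G)=\lim_{p\to\infty}\operatorname{Var}\ell_p .$$
A family of graphs has a **barren plateau** if $\sigma^2(G)\le 2^{-\Omega(n)}$. Which families have one?

Barren plateaus [17] are a basic obstacle to training quantum models. The variance of the loss also controls the gradient. Indeed, $\ell_p$ is a trigonometric polynomial of degree at most $2\max(n,|E|)$ in each angle, so Parseval's identity gives
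$$\mathbb E(\partial_j\ell_p)^2\le4\max(n,|E|)^2\operatorname{Var}\ell_p .$$
Allcock, Santha, Yuan and Zhang [1, Section 3] ask which graph families avoid barren plateaus. We settle this for all connected graphs of bounded degree in which a positive fraction of the vertices have degree at least three. For the remaining connected graphs of bounded degree, other than paths and cycles, we prove stretched-exponential decay.

### 1.1 Notational conventions

We index the computational basis by subsets $S\subseteq V$. For $a,b\subseteq V$, set $X^a|S\rangle=|S\triangle a\rangle$ and $Z^b|S\rangle=(-1)^{|b\cap S|}|S\rangle$. The operator $P=X^V$ commutes with $B$ and $C$, and $\mathcal H_+$ denotes its $+1$ eigenspace.

The set of edges leaving $S$ is $\partial S$, and $e(S,S')$ counts the edges between disjoint sets. The operator $Q=(|E|-C)/2$ satisfies $Q|S\rangle=|\partial S|\,|S\rangle$. A vertex set is connected if it induces a connected subgraph. A **branch vertex** is a vertex of degree at least three, and $n_3(G)$ is the number of them.

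The **dynamical Lie algebra** $\mathfrak g$ is the real Lie algebra generated by $iB$ and $iC$, and $\mathfrak g_{\mathbb C}$ is its complex span. The circuits of all finite depths form the connected Lie group $\mathcal K$ with Lie algebra $\mathfrak g$ [13]. The support of one random layer contains the identity and generates $\mathcal K$. By the Kawada–Itô theorem [14], the law of the circuit therefore converges weakly to Haar measure on the closure of $\mathcal K$. In particular, the limit in Problem 1 exists.

Finally, $M$ is the smallest subspace that contains $|+\rangle$ and is invariant under $B$ and $C$. We write $D=\dim M$.

### 1.2 Trainability and dynamical Lie algebras

The works [9, 18] express the variance of a deep circuit as a sum over the simple ideals of $\mathfrak g$. A lower bound on $\dim\mathfrak g$ alone does not give a barren plateau, because one small ideal may dominate the sum. The ideals are known for paths [15], cycles [1, 6] and complete graphs [2]. Cycles and complete graphs have no barren plateau, and [2] points to graphs with symmetries as further candidates.

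Much more is known when every gate has its own angle. Let $\mathfrak f\supseteq\mathfrak g_{\mathbb C}$ be the complex Lie algebra generated by the individual terms $X_v$ and $Z_uZ_v$, $uv\in E$. We will use the following classification.

**Theorem 1 (Kazi et al. [15, Theorem 1 and Table III]).** *Let $G$ be connected and neither a path nor a cycle. A basis of $\mathfrak f$ consists of the strings $X^aZ^b$ such that $|b|$ is even, $(a,b)\notin\{(\emptyset,\emptyset),(V,\emptyset)\}$ and, if $G$ is bipartite with parts $V_1,V_2$, the number $|a|+|a\cap b|+|b\cap V_1|$ is odd.*

Equivalently, $L\in\mathfrak f$ if and only if $LP=PL$, $\operatorname{tr}L=\operatorname{tr}PL=0$ and, in the bipartite case,
$$L^TJ+JL=0,\qquad J:=Z^VX^{V_1}.\tag{1}$$

The closest earlier result is due to Mao, Yuan, Allcock and Zhang [16]. They prove $\mathfrak g_{\mathbb C}=\mathfrak f$, and deduce a barren plateau, for continuously distributed edge weights, for $G(n,1/2)$ with high probability, and for certain explicit asymmetric graphs. Related results for QAOA with one vertex fixed appear in [19].

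For unweighted graphs, the method of [16] splits $B$ into individual terms using the parities of degrees. This splitting cannot start on a regular graph. Moreover, $\mathfrak g_{\mathbb C}=\mathfrak f$ is false whenever $G$ has a nontrivial automorphism, and there are further "hidden" symmetries that automorphisms do not explain [10, 15]. Two questions result.

**Question 1.** Can the reachable states and $\sigma^2(G)$ be determined without knowing $\mathfrak g$ or its symmetries?

**Question 2.** Can symmetries, hidden or not, protect a graph of bounded degree from a barren plateau?

### 1.3 Summary of main contributions

- On every connected graph other than a path or a cycle, QAOA reaches every state of $M$, subject to one quadratic constraint when $G$ is bipartite with both parts even. This gives an exact formula for $\sigma^2(G)$, which is exponentially small if and only if $D$ is exponentially large (Theorem 2).
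- We bound $D$ from below by a combinatorial quantity that depends only on induced subgraphs (Theorem 3).
- For maximum degree $\Delta$, we prove $\sigma^2(G)\le\Delta^2n^2\,2^{-c(\Delta)(n_3+\sqrt n)}$ on every connected graph other than a path or a cycle (Corollary 1). For square grids we obtain the explicit rate $2^{-n/9+O(\sqrt n)}$.
- The decay remains superpolynomial for maximum degree up to $n^{1/2-\varepsilon}$ (Theorem 6).

## 2 Results for general graphs

### 2.1 The reachable states and the variance

**Assumption 1.** The graph $G$ is connected and has a branch vertex. Equivalently, it is connected and is neither a path nor a cycle.

We say that $G$ has **even type** if it is bipartite and both parts have even size. Let
$$\nu^2=\frac{\operatorname{tr}(C^2|_M)}D-\Big(\frac{\operatorname{tr}(C|_M)}D\Big)^2$$
be the variance of the eigenvalues of $C$ on $M$.

**Theorem 2.** *Let $G$ satisfy Assumption 1.*

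*(a) If $G$ does not have even type, every unit vector of $M$ is reachable at finite depth, up to a phase, and $\sigma^2(G)=\nu^2/(D+1)$.*

*(b) If $G$ has even type, the reachable states are, up to a phase, the unit vectors $x\in M$ with $x^TJx=0$, and $\sigma^2(G)=\nu^2/(D-1)$.*

*In both cases $\dim\mathfrak g\ge2D-4$ and*
$$\frac{|E|^2}{2D(D+1)}\le\sigma^2(G)\le\frac{|E|^2}{D-1}.\tag{2}$$

The proof finds an element of $\mathfrak g_{\mathbb C}$ that has rank at most two on $M$. For $s>0$, put $H_s=B-sC$.

**Lemma 1.** *The space $M$ lies in $\mathcal H_+$, is closed under complex conjugation, and is irreducible under $B$ and $C$. It contains $\omega=(|\emptyset\rangle+|V\rangle)/\sqrt2$. The largest eigenvalue of $H_s$ is simple, and its unit eigenvector $\psi_s$ can be chosen positive and lies in $M$.*

*Proof.* The first two assertions hold because $B$, $C$ and $|+\rangle$ are real and $P$-invariant. An orthogonal projection on $M$ that commutes with $B$ and $C$ preserves the simple top eigenspace of $B$. It therefore fixes or annihilates $|+\rangle$, so it is the identity or zero. This gives irreducibility.

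Since $G$ is connected, $\omega$ is a multiple of the projection of $|+\rangle$ onto $\ker Q$. The off-diagonal part of $H_s$ is the adjacency matrix of the hypercube, so the Perron–Frobenius theorem gives simplicity and positivity. Thus $\psi_s$ is also a multiple of a spectral projection of $|+\rangle$. ∎

The next lemma applies the Perron–Frobenius theorem to operators instead of states. It rests on the absence of signs in Ising commutators, which Cao [4] observed in his study of operator growth.

**Lemma 2.** *Under Assumption 1, the largest eigenvalue of $\operatorname{ad}H_s=[H_s,\cdot\,]$ on $\mathfrak f$ is simple. It has an eigenvector $R_s\in\mathfrak g_{\mathbb C}$ whose coefficients in the basis of Theorem 1 are positive. Up to a nonzero real factor, the restriction of $R_s$ to $\mathcal H_+$ is*

*(a) $\psi_s\phi_s^T$ for a real unit vector $\phi_s$, if $G$ does not have even type;*

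*(b) $(\psi_s\psi_s'^T-\psi_s'\psi_s^T)J$, if $G$ has even type. Here $\psi_s'$ is a real unit eigenvector for the second largest eigenvalue of $H_s$ on $\mathcal H_+$, and that eigenvalue is simple.*

*Proof.* Direct computation gives
$$[X_v,X^aZ^b]=2\cdot\mathbf 1_{v\in b}\,X^{a\triangle\{v\}}Z^b,\qquad[-Z_uZ_v,X^aZ^b]=2\cdot\mathbf 1_{|a\cap\{u,v\}|=1}\,X^aZ^{b\triangle\{u,v\}}.$$
Hence $\operatorname{ad}H_s$ is a symmetric nonnegative matrix in the basis of Theorem 1.

Its support graph is connected. Each basis string is a multiple of a nested commutator of generators of $\mathfrak f$, so it is joined by a path to a generator. The generators are joined to one another through the paths $X_u,\ X_uZ_uZ_v,\ Z_uZ_v$, because $G$ is connected.

The largest eigenvalue is therefore simple, with a positive eigenvector $R_s$. Since $B$ has nonnegative coefficients, its projection onto $R_s$ is nonzero. This projection is a polynomial in $\operatorname{ad}H_s$ applied to $B$, so $R_s\in\mathfrak g_{\mathbb C}$.

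Suppose that $G$ is not bipartite or that $n$ is even. Multiplication by $P$ then permutes the basis strings and commutes with $\operatorname{ad}H_s$, so $PR_s=R_s$. Thus $R_s$ lies in the subspace $(1+P)\mathfrak f$ of $\mathfrak f$, which we identify with $\mathfrak f|_{\mathcal H_+}$. If instead $G$ is bipartite and $n$ is odd, then $J$ exchanges the eigenspaces of $P$. By (1), restriction to $\mathcal H_+$ is then an isomorphism from $\mathfrak f$ onto $\mathfrak{sl}(\mathcal H_+)$. In all cases, $R_s|_{\mathcal H_+}$ spans the top eigenspace of $\operatorname{ad}H_s$ on $\mathfrak f|_{\mathcal H_+}$.

Unless $G$ is bipartite with $n$ even, we have $\mathfrak f|_{\mathcal H_+}=\mathfrak{sl}(\mathcal H_+)$. The top eigenspace then contains $\psi_s\phi_s^T$, where $\phi_s$ is a bottom eigenvector of $H_s$ on $\mathcal H_+$.

In the remaining case $J$ preserves $\mathcal H_+$ and $J^T=(-1)^{|V_1|}J$. By (1), $\mathfrak f|_{\mathcal H_+}$ consists of the operators $AJ$, with $A$ symmetric if $|V_1|$ is odd and antisymmetric if $|V_1|$ is even. Since $JH_s=-H_sJ$, we have $[H_s,AJ]=(H_sA+AH_s)J$. The top eigenvector is $A=\psi_s\psi_s^T$ in the symmetric case and $A=\psi_s\psi_s'^T-\psi_s'\psi_s^T$ in the antisymmetric case. In the latter case, its uniqueness forces the second eigenvalue of $H_s$ to be simple. ∎

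It is a classical principle that an irreducible linear Lie algebra containing an operator of rank one must be large [11]. We give the short argument that we need.

*Proof of Theorem 2.* We prove (a) here and (b) in Section 6.1. Fix $s$ and omit it from the notation.

**Step 1: $\mathfrak g_{\mathbb C}\psi=M$.** The operator $R^\dagger\in\mathfrak g_{\mathbb C}$ maps $\psi$ to a nonzero multiple of $\phi$, so $\phi\in M$. For $k\in\mathcal K$ we have $kRk^{-1}\in\mathfrak g_{\mathbb C}$. Applying this operator to $\psi$ gives
$$\langle k\phi,\psi\rangle\,k\psi\in\mathfrak g_{\mathbb C}\psi .$$
The scalar is a real-analytic function of $k$, and by irreducibility it is not identically zero. It is therefore nonzero on a dense subset of $\mathcal K$. By continuity, $k\psi\in\mathfrak g_{\mathbb C}\psi$ for all $k$. These vectors span $M$.

**Step 2: transitivity.** The algebra $\mathfrak g_{\mathbb C}$ is spanned by operators $L$ with $[H,L]=\mu L$ and $\mu$ real. Since $\psi$ spans the top eigenspace of $H$, we have $L\psi\in\mathbb C\psi$ when $\mu\ge0$. When $\mu<0$, we have $L^\dagger\psi=0$, so $L\psi=(L-L^\dagger)\psi\in\mathfrak g\psi$.

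Step 1 now gives $\mathfrak g\psi+\mathbb C\psi=M$. The $\mathcal K$-orbit of the line $\mathbb C\psi$ is thus open in the projective space of $M$. An open orbit of a group of isometries is also closed, so this orbit is the whole space.

**Step 3: the variance.** A transitive compact group has a unique invariant probability measure. Up to a phase, the limiting state $x$ is therefore uniform on the unit sphere of $M$. In an eigenbasis of $C|_M$,
$$\mathbb E|x_i|^2=\frac1D,\qquad\mathbb E|x_i|^2|x_j|^2=\frac{1+\delta_{ij}}{D(D+1)}.$$
This yields $\sigma^2(G)=\nu^2/(D+1)$.

For the final assertions, the projective orbit has real dimension $2D-2$ in case (a) and $2D-4$ in case (b). Also $\nu^2\le|E|^2$. On $M$, the operator $C$ has the eigenvalue $|E|$, and it has a negative eigenvalue because $\langle+|C|+\rangle=0$. Hence $D\ge2$ and $\nu^2\ge|E|^2/(2D)$, which gives (2). ∎

**Remark 1.** If the centralizer of $\{B,C\}$ on $\mathcal H_+$ is trivial, then $M=\mathcal H_+$, and Theorem 2 gives $\sigma^2(G)=|E|/(2^{n-1}\pm1)$. In general, (2) shows that symmetries can prevent a barren plateau only by making $D$ small.

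### 2.2 Lower bounds on the dimension

For a function $f$ on the $k$-element subsets of $V$, define
$$T_f|S\rangle=\sum_{A\cap S=\emptyset}f(A)\,|S\cup A\rangle .$$
Let $U$ be this operator for the constant function $1$ on singletons, so that $B=U+U^T$. Call $f$ **accessible** if $T_f$ is a linear combination of words in $U$ and $Q$ with exactly $k$ letters $U$. Call a family of $k$-element sets accessible if it is the support of a nonnegative accessible function. The family $\bullet$ of all singletons is accessible.

Given families $\mathcal F_0,\dots,\mathcal F_j$, their **product** consists of the disjoint unions $A_0\sqcup\dots\sqcup A_j$ with $A_i\in\mathcal F_i$. Their **graft** $\operatorname{Gr}(\mathcal F_0;\mathcal F_1,\dots,\mathcal F_j)$ consists of the unions in which, in addition, each $A_i$ with $i\ge1$ is joined to $A_0$ by an edge.

**Theorem 3.** *Let $G$ be connected.*

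*(a) Products and grafts of accessible families are accessible.*

*(b) The accessible functions with $k<n/2$, extended by zero to all subsets, span a space of dimension at most $D$.*

*(c) Let $\mathcal S$ be a nonempty collection of sets of size less than $n/2$. Suppose each member of $\mathcal S$ belongs to an accessible family that contains at most $\varepsilon|\mathcal S|$ members of $\mathcal S$. Then $D\ge1/\varepsilon$.*

*Proof.* (a) Choose accessible functions $f_i\ge0$ with supports $\mathcal F_i$. The operator $T_{f_0}\cdots T_{f_j}$ handles the product. For the graft, start from
$$(\operatorname{ad}Q)^j(T_{f_0})|S\rangle=\sum_{A_0\cap S=\emptyset}f_0(A_0)\big(|\partial A_0|-2e(A_0,S)\big)^j|S\cup A_0\rangle .$$
Applying $[\,\cdot\,,T_{f_i}]$ adds one more disjoint set $A_i$, with weight $f_i(A_i)$, and replaces the coefficient $g(S)$ by $g(S\cup A_i)-g(S)$. The quantity $e(A_0,S)$ is additive in $S$. After all $j$ differences, the $j$th power therefore becomes $j!(-2)^j\prod_{i\ge1}e(A_0,A_i)$. The resulting operator is a nonzero multiple of $T_f$, where
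$$f(A)=\sum_{A=A_0\sqcup\dots\sqcup A_j}\ \prod_{i\ge0}f_i(A_i)\prod_{i\ge1}e(A_0,A_i).$$
The support of $f$ is the graft.

(b) In an expression for $T_f$, replace each $U$ by $B$, and apply the result to $|\emptyset\rangle+|V\rangle\in M$. The contribution of $|V\rangle$ is supported on sets of size at least $n-k>n/2$. The contribution of $|\emptyset\rangle$ equals $f$ on sets of size $k$ and vanishes on larger sets. Do this for a basis of the accessible functions of each size $k<n/2$. The resulting vectors of $M$ are linearly independent, as one sees by considering the largest $k$ in a linear relation.

(c) Among the functions defining these families, choose a basis of their span. The supports of the basis functions still cover $\mathcal S$, so there are at least $1/\varepsilon$ of them. Now apply (b). ∎

In particular, the family $\mathcal C_k$ of connected $k$-element sets is accessible, since $\mathcal C_1=\bullet$ and $\mathcal C_k=\operatorname{Gr}(\mathcal C_{k-1};\bullet)$.

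**Remark 2.** For a family built from $\bullet$ by products and grafts, membership of $S$ depends only on the induced subgraph $G[S]$.

## 3 Applications to sparse graphs

### 3.1 Caterpillars and square grids

We begin with a case where the constant is explicit.

**Theorem 4.** *Suppose that a connected graph $G$ has an induced subgraph on fewer than $n/2$ vertices of the following form. It is a path $v_0\dots v_L$ with one pendant vertex at each of the positions $1=p_0<p_1<\dots<p_k\le L-2$, where $p_{i+1}\ge p_i+3$. Then $D\ge2^k$.*

*Proof.* For $I\subseteq\{1,\dots,k\}$, let $S_I$ consist of the path and the pendant vertices indexed by $\{0\}\cup I$. Let $t_0<\dots<t_j$ be their positions, and put $t_{j+1}=L+1$. Define
$$\mathcal F_{-1}=\bullet,\qquad\mathcal F_i=\operatorname{Gr}(\bullet;\mathcal F_{i-1},\bullet,\mathcal C_{t_{i+1}-t_i-1})\quad(0\le i\le j).$$
Then $S_I\in\mathcal F_j$.

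Suppose also that $S_{I'}\in\mathcal F_j$. Comparing sizes gives $|I'|=j$, so the $j+1$ centers of the grafts are all the branch vertices of the tree $G[S_{I'}]$. The last piece of the outermost graft is a component of this tree minus the center. It has at least two vertices and contains no branch vertex, so it is the tail ending at $v_L$. The last branch vertex of $G[S_{I'}]$ is therefore at position $t_j$. Repeating the argument on the piece in $\mathcal F_{j-1}$ gives $I'=I$. Theorem 3(c) applies with $\varepsilon=2^{-k}$. ∎

In the $\sqrt n\times\sqrt n$ grid, let the path wind through every third row, turning at the boundary. Away from the boundary, attach a pendant vertex below the path in every third column. This uses $4n/9+O(\sqrt n)$ vertices and gives $k=n/9-O(\sqrt n)$. By (2),
$$\sigma^2(\text{grid})\le2^{-n/9+O(\sqrt n)}.$$

### 3.2 Graphs of bounded degree

A graph of bounded degree need not contain a long path or a large induced tree. The next theorem requires neither.

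**Theorem 5.** *For each $\Delta\ge3$ there is $c(\Delta)>0$ with the following property. If a connected graph $G$ has a connected induced subgraph $G'$ of maximum degree at most $\Delta$, then $D\ge2^{c(\Delta)\,n_3(G')}$.*

The proof is in Section 6.2. The following bounds, proved in Section 6.3, cover growing degrees and graphs with few branch vertices.

**Theorem 6.** *Let $G$ satisfy Assumption 1 and have maximum degree at most $\Delta$. Then $D\ge2^k$ for every positive integer $k$ with $\Delta^2k^3<n$. If $n_3(G)\le\sqrt n$, then also $D\ge2^{\lfloor\sqrt n/(4\Delta)\rfloor}$.*

Combining Theorems 5 and 6 with (2) and $D\ge2$, and decreasing $c(\Delta)$, gives our main application.

**Corollary 1.** *Every connected graph of maximum degree at most $\Delta$, other than a path or a cycle, satisfies*
$$\sigma^2(G)\le\Delta^2n^2\,2^{-c(\Delta)(n_3(G)+\sqrt n)}.$$
*In particular, for fixed $d\ge3$, all connected $d$-regular graphs satisfy $\sigma^2(G)\le2^{-\Omega(n)}$ and $\dim\mathfrak g\ge2^{\Omega(n)}$.*

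The bound holds for each individual graph. It gives a barren plateau on connected Cayley graphs of fixed degree at least three. It also gives one on complete binary trees, although their automorphism groups have exponential order.

## 4 Comparison with solved cases

For the complete graph $K_n$ with $n\ge4$, the space $M$ is the permutation-invariant part of $\mathcal H_+$. Thus $D=\lfloor n/2\rfloor+1$, and $C$ has the simple eigenvalues $((n-2j)^2-n)/2$ for $0\le j\le n/2$.

For $n=4$ these are $6,0,-2$, and Theorem 2 gives $\sigma^2/|E|=13/27$. For $n=5$ they are $10,2,-2$, and it gives $28/45$. Both values agree with [2, Theorem 1.3], which was obtained from the full decomposition of $\mathfrak g$.

Complete graphs also show that Corollary 1 needs some restriction on the degree. Cycles must be excluded as well, since $\sigma^2/|E|\to2/3$ for them [1, Theorem 5].

## 5 Conclusion and outlook

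We reduced Problem 1 to the dimension of one invariant subspace, and showed that at bounded degree this dimension is exponential in the number of branch vertices.

Several points remain open. When $n_3=o(n)$, our bound is superpolynomially small but falls short of $2^{-\Omega(n)}$. The constant in Theorem 5 is extremely small, and we do not show that $D$ is within a polynomial factor of the dimension allowed by the automorphisms, which would be in line with the conjecture of [15]. Finally, as in [1, 2, 16], the results concern deep circuits. We give no bound on the depth at which the limit sets in, and shallow circuits can behave differently [5].

## 6 Additional proofs

### 6.1 Proof of Theorem 2(b)

For even type, $J$ is real and symmetric, $J^2=1$, and $J$ anticommutes with $B$ and $C$. The vector $J|+\rangle=Z^V|+\rangle$ spans the bottom eigenspace of $B$. Since $n$ is even, it is not orthogonal to $\omega$, so it lies in $M$. Irreducibility gives $JM=M$.

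Thus $x^TJy$ is a nondegenerate symmetric form on $M$, and $\mathfrak h:=\mathfrak g_{\mathbb C}|_M$ is contained in $\mathfrak{so}(M)$. The algebra $\mathfrak h$ is reductive. Its center consists of traceless scalars by Schur's lemma, so $\mathfrak h$ is semisimple.

Rescale $R_s$ by a positive factor, and choose the sign of $\psi_s'$, so that on $\mathcal H_+$
$$R_s=(\psi_s'\psi_s^T-\psi_s\psi_s'^T)J.$$
Then $\psi_s'=R_sJ\psi_s\in M$, and $R_s|_M$ has rank two. The spectrum of $H_s$ on $\mathcal H_+$ is symmetric about zero, its second eigenvalue is simple, and $\dim\mathcal H_+\ge8$. The two largest eigenvalues are therefore positive. Hence $J\psi_s$ and $J\psi_s'$ are orthogonal to $\psi_s$ and $\psi_s'$, which gives $R_s^2=0$.

By Lemma 2, $R_s|_M$ spans an eigenspace of $\operatorname{ad}H_s$ on $\mathfrak h\subseteq\mathfrak{so}(M)\subseteq\mathfrak{so}(\mathcal H_+)$, with nonzero eigenvalue. It is thus a root vector for a Cartan subalgebra containing $H_s|_M$, and it lies in a single simple ideal.

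**Step 1: an element supported on the smallest cuts.** Let $s\to\infty$ along a sequence on which this ideal is constant, $\psi_s\to\psi$ and $\psi_s'\to\psi'$. Write $R$ for the limit of $R_s$. Since $H_s/s\to-C$, the vectors $\psi,\psi'$ are orthonormal eigenvectors for the two largest eigenvalues of $-C$ on $\mathcal H_+$.

The permutation matrix $\Theta=X^{V_1}$ fixes $|+\rangle$, commutes with $B$ and anticommutes with $C$. It therefore preserves $M$ and normalizes $\mathfrak h$. We have $\Theta\psi=\omega$. The vector $\eta:=\Theta\psi'$ satisfies $Q\eta=\kappa\eta$, where $\kappa$ is the smallest size of a nonempty cut.

Since $|V_1|$ and $|V_2|$ are even, $J\omega=\psi$, and so $R\omega=\psi'$. Each string $X^aZ^b$ with $|b|$ even maps $\omega$ to a nonnegative vector, and $R$ has nonnegative coefficients. Hence $\eta\ge0$. The operator $\Theta R\Theta|_M$ lies in a simple ideal $\mathfrak h_2$ of $\mathfrak h$ and has image $\operatorname{span}(\omega,\eta)$.

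**Step 2: consequences of a second ideal.** Suppose that $\mathfrak h=\mathfrak h_1\oplus\mathfrak h_2$ with $\mathfrak h_1\ne0$. Then $M=M_1\otimes M_2$ as a Hilbert space, with $\mathfrak h_i$ acting on $M_i$ and $\dim M_1\ge2$. Since $\mathfrak h_2$ contains an operator of rank two, $\dim M_1=2$ and $\mathfrak h_1=\mathfrak{sl}_2$. Moreover, $\omega=e_0\otimes w$ and $\eta=e_1\otimes w$ for an orthonormal basis $e_0,e_1$ of $M_1$ and a unit vector $w$.

Write $B=B_1\otimes1+1\otimes B_2$ and $Q=Q_1\otimes1+1\otimes Q_2$. The vectors $e_0,e_1$ are eigenvectors of $Q_1$, with eigenvalues differing by $\kappa$. Decompose $B=\sum_kF_k$ with $[Q,F_k]=kF_k$, and decompose $B_1$ and $B_2$ in the same way. The part of $F_k$ acting on $M_1$ vanishes unless $k\in\{0,\pm\kappa\}$, and it is diagonal for $k=0$. This gives three facts.

1. $\|F_k\eta\|=\|F_k\omega\|$ for all $k\notin\{0,\pm\kappa\}$.
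2. $\eta$ is an eigenvector of $F_0$, because $F_0\omega=0$.
3. $\langle\eta,B\omega\rangle\ne0$, because otherwise $B_1$ and $Q_1$ would commute.

**Step 3: these facts are contradictory.** The space $\mathcal H_+$ has the orthonormal basis $(|S\rangle+|V\setminus S\rangle)/\sqrt2$, indexed by the cuts $Y=\partial S$. In this basis, $F_k$ sends $Y$ to the sum of the cuts $Y\triangle\partial u$ over the vertices $u$ with
$$\deg u-2|Y\cap\partial u|=k.\tag{3}$$
In particular, $\|F_k\omega\|^2$ is the number of vertices of degree $k$.

Let $\mathcal Y$ be the support of $\eta$. It consists of cuts of size $\kappa$, and by fact 3 it contains $\partial v$ for some vertex $v$. Since $\eta$ and $F_0$ are nonnegative, fact 2 shows that $\mathcal Y$ is closed under the moves of $F_0$.

Let $k$ be the largest degree of a vertex incident to an edge of a cut in $\mathcal Y$. Then $k\ge\deg v=\kappa$. We also have $k\ge3$. To see this, take a shortest path $v=v_0,\dots,v_j$ to a branch vertex. Its interior vertices have degree two, so flipping them in order consists of moves of $F_0$. The final cut is incident to $v_j$.

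Suppose that $k=\kappa$. Every degree is at least $\kappa$, so a neighbor of $v$ has degree exactly $k$. Flipping this neighbor in the cut $\partial v$ shows that $F_{k-2}\eta\ne0$. But no vertex has degree $k-2$, so $F_{k-2}\omega=0$. This contradicts fact 1.

Suppose that $k>\kappa$. For $Y\in\mathcal Y$, the maximality of $k$ shows that (3) holds exactly when $\deg u=k$ and $Y\cap\partial u=\emptyset$. Different such pairs $(Y,u)$ give different cuts. Indeed, if $Y\sqcup\partial u=Y'\sqcup\partial u'$ with $u\ne u'$, then $Y'$ contains $\partial u\setminus\partial u'$, which has at least $k-1\ge\kappa$ edges. Thus $\kappa=k-1$, and the cut $Y'\triangle\partial u$ is a single edge. This forces $\kappa=1$ and $k=2$, which is impossible. Therefore
$$\|F_k\eta\|^2=\sum_{Y\in\mathcal Y}\eta_Y^2\cdot\#\{u:\deg u=k,\ Y\cap\partial u=\emptyset\}<\|F_k\omega\|^2 .$$
The inequality is strict because some cut in $\mathcal Y$ is incident to a vertex of degree $k$. This again contradicts fact 1, so $\mathfrak h$ is simple.

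**Step 4: the group.** The root vector $R_s|_M$ has rank two and square zero, so its coroot $h$ satisfies $\operatorname{tr}_Mh^2=4$. The Dynkin index of $M$ is $\frac12\operatorname{tr}_Mh_0^2$, where $h_0$ is the coroot of a long root. Such a coroot has minimal length, so the index is at most $2$.

We use the classification of representations of small index [3, 7]. If a complex simple Lie algebra acts irreducibly on $\mathbb C^D$ with index at most $2$ and preserves a nondegenerate symmetric form, then its image is one of the following:

- $\mathfrak{so}_D$;
- $\mathfrak g_2$, with $D=7$;
- $\mathfrak{so}_7$ in its spin representation, with $D=8$.

The group $\mathcal K$ preserves the Euclidean space $M_{\mathbb R}=\{x\in M:J\bar x=x\}$, which has real dimension $D$. It therefore acts there as $SO(D)$, $G_2$ or $\mathrm{Spin}(7)$. Each of these groups is transitive on orthonormal pairs [12].

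The unit vectors with $x^TJx=0$ are exactly the vectors $(u+iv)/\sqrt2$ with $u,v\in M_{\mathbb R}$ orthonormal, and $|+\rangle$ is one of them. This identifies the reachable set. It also shows that, in the limit, $(u,v)$ is a uniformly random orthonormal pair.

The operator $A=iC$ is real and antisymmetric on $M_{\mathbb R}$, and $\langle x,Cx\rangle=\langle u,Av\rangle$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$, a space that contains $Au$. The loss thus has mean zero and variance
$$\frac{\mathbb E\|Au\|^2}{D-1}=\frac{\operatorname{tr}(C^2|_M)}{D(D-1)}=\frac{\nu^2}{D-1},$$
where the last equality uses $\operatorname{tr}(C|_M)=0$. ∎

### 6.2 Proof of Theorem 5

We attach vertices at random positions along a connected set that consists mostly of paths. Accessible families then record the distances between the attachments.

By Remark 2, we may work entirely inside $G'$. In this proof, degrees and branch vertices refer to $G'$ unless stated otherwise, and $n'\le n$ is its number of vertices. Set
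$$N=\lceil4e^{56\Delta}\rceil,\qquad r=2600N\Delta^3,\qquad c(\Delta)=\Delta^{-2r}/16 .$$
Since $D\ge2$, we may assume that $c(\Delta)n_3>1$.

**Step 1: a minimal connected set.** Cut a closed walk around a spanning tree into at most $16$ walks, each with at most $n'/4$ vertices. One of them is a connected set $A$ with $|A|\le n'/4$ that contains at least $n_3/16$ branch vertices.

For a branch vertex $t$, let $\mathrm{Ball}_j(t)$ consist of the branch vertices joined to $t$ by a path containing at most $j$ branch vertices. Then $|\mathrm{Ball}_j(t)|\le\Delta^j$. Repeatedly select a branch vertex $t\in A$ and discard $\mathrm{Ball}_{2r}(t)$. This produces $m\ge c(\Delta)n_3>1$ **terminals** whose balls $\mathrm{Ball}_r(t)$ are pairwise disjoint.

Let $W$ be a connected set of minimum size that contains all terminals, so $|W|\le n'/4$. A path in $W$ from a terminal $t$ to another terminal contains at least $r$ vertices of $\mathrm{Ball}_r(t)$. Hence $W$ contains at least $rm$ branch vertices.

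By minimality, every leaf of every spanning tree of $G[W]$ is a terminal. Among the vertices of degree at least three in $G[W]$, choose a maximal set with pairwise distances at least three in $G[W]$. Their stars are disjoint and extend to a spanning tree. A tree has more leaves than vertices of degree at least three, so at most $m$ vertices were chosen. Thus $G[W]$ has at most $(\Delta^2+1)m$ vertices of degree at least three.

Let $\Sigma$ consist of these vertices and the terminals, so $|\Sigma|\le2\Delta^2m$. All other vertices have degree two in $G[W]$. Consequently $G[W\setminus\Sigma]$ is a union of at most $\Delta|\Sigma|$ paths, which we call **segments**. Number the vertices of each segment consecutively.

**Claim 1.** *Let $u$ have at least three vertices of its segment on each side. Let $Y$ be a connected set outside $W$, with $|Y|\le2$, that is adjacent to both $u$ and $u'\in W$. Then the distance from $u$ to $u'$ in $G[W]$ is at most $|Y|+1$.*

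*Proof.* Otherwise, delete the first $|Y|+1$ interior vertices of a shortest path from $u$ to $u'$ in $G[W]$, and add $Y$. The deleted vertices are not terminals and have degree two in $G[W]$. The new set is therefore connected, contains all terminals, and is smaller than $W$. ∎

**Step 2: random attachments.** At least $rm-21\Delta|\Sigma|$ branch vertices $x\in W$ have at least ten vertices of their segment on each side. Each such $x$ has a neighbor $w\notin W$; fix one. By Claim 1, all neighbors of $w$ in $W$ are within distance two of $x$. Let $y$ be the first of them. By Claim 1 again, they all lie in $\{y,y+1,y+2\}$.

Call $(y,w)$ a **site**, and call $\{y,y+1,y+2,w\}$ its **gadget**. There are four types of site, according to which of $y+1,y+2$ are adjacent to $w$.

In each segment, keep every 22nd such $x$, starting with the first. Then keep only the sites of the most common type. At least a fraction $1/88$ remain, and their positions $y$ in a common segment differ by at least $20$. By Claim 1, their vertices $w$ are distinct and pairwise nonadjacent.

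Group the sites in each segment into **runs** of $2N$ consecutive sites, discarding the remainder. The number of runs is at least
$$\frac{rm-21\Delta|\Sigma|}{176N}-\Delta|\Sigma|\ \ge\ 12\Delta^3m=:q .$$
Keep exactly $q$ runs, and note that $|\Sigma|\le q/(6\Delta)$. Split each run into two **windows** of $N$ consecutive sites.

Choose one site from each window, independently and uniformly. Let $S$ consist of $W$ and the $2q$ chosen vertices $w$, and let $\mathcal S$ be the collection of all possible outcomes. Then $S$ is uniform on $\mathcal S$, and $|S|<2|W|\le n/2$. From now on, gadgets are those of the chosen sites.

Form a multigraph $\Gamma$ from $G[S]$ by suppressing all vertices outside $\Sigma$ and the gadgets; these vertices have degree two. Label each gadget by its window. Since all sites have the same type, $\Gamma$ does not depend on the random choices. Moreover,
$$|V(\Gamma)|\le9q,\qquad|E(\Gamma)|\le(\Delta|\Sigma|+24q)/2\le13q .$$

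Call the first and last neighbors of $w$ on the segment the **gates** of its gadget. They may coincide. Inspection of the four types gives the following properties.

- **(G1)** A path in $G[S\setminus\Sigma]$ from one side of a gadget to the other passes through both gates.
- **(G2)** Let $c\notin\Sigma$ have degree at least three in $G[S]$. Then $c$ has degree exactly three, lies in a gadget, and equals or is adjacent to that gadget's vertex $w$. Any set consisting of $c$ and two of its neighbors contains a gate.
- **(G3)** The edges incident to two distinct vertices of degree three in the same gadget contain a cycle.

**Step 3: accessible families that cover $\mathcal S$.** Define the **double claws** of length $s$ by
$$\mathcal T_s=\operatorname{Gr}\big(\bullet;\bullet,\bullet,\operatorname{Gr}(\bullet;\bullet,\bullet,\mathcal C_s)\big).$$
A double claw consists of two centers, two single vertices attached to each center, and a connected middle set of size $s$. It has a spanning tree in which both centers have degree at least three.

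A **scheme** $\tau$ is a rooted binary tree with $q$ leaves, where leaf $i$ carries integers $s_i\ge1$ and $a_i\ge0$. Writing $t_\alpha$ for the number of leaves below a node $\alpha$, we require
$$t_{\alpha'}\le\Big(1-\frac1{2\Delta}\Big)t_\alpha\quad\text{for each child }\alpha'\text{ of }\alpha.\tag{4}$$
Assign to leaf $i$ the family obtained from $\mathcal T_{s_i}$ by applying $\operatorname{Gr}(\,\cdot\,;\bullet)$ a total of $a_i$ times. Assign to an internal node the graft $\operatorname{Gr}(\mathcal F';\mathcal F'')$ of its children's families. The family $\mathcal F_\tau$ at the root is accessible. Each of its members splits recursively along $\tau$ into connected parts, and the part at leaf $i$ contains a double claw of length $s_i$.

We show that every $S\in\mathcal S$ belongs to some $\mathcal F_\tau$. Take a spanning tree of $G[W]$ containing all segment edges, and add the chosen edges $yw$. A run with chosen sites $(y,w)$ and $(y',w')$, where $y<y'$, gives the double claw $\{y-1,\dots,y'+1,w,w'\}$. Contract each of these $q$ disjoint subtrees to a marked vertex. Marked vertices have degree two, so the resulting tree has maximum degree at most $\Delta$.

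Any such tree with $t\ge2$ marks has a vertex whose deletion leaves at most $t/2$ marks in each component. One component has at least $(t-1)/\Delta\ge t/(2\Delta)$ marks. Cutting the edge to that component gives a split satisfying (4). Continue until each part has one mark, and undo the contractions. This produces the required scheme.

It remains to prove that, for every fixed scheme $\tau$,
$$\Pr(S\in\mathcal F_\tau)\le2^{-q}.\tag{5}$$
Theorem 3(c) then gives $D\ge2^q\ge2^{c(\Delta)n_3}$.

**Step 4: most double claws determine a distance.** Suppose that $S\in\mathcal F_\tau$. Fix a splitting that witnesses this, together with its $q$ disjoint double claws. At least $q-|\Sigma|$ of them avoid $\Sigma$.

Consider one that avoids $\Sigma$. By (G2) and (G3), its centers lie in two different gadgets on the same segment, and it contains the vertices $w$ of both. We say that it *uses* these gadgets. No gadget is used twice, so at most $2|\Sigma|$ of the $2q$ gadgets are unused.

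If another gadget lies between the two that it uses, the double claw contains both gates of that gadget, by (G1). By (G2) and disjointness, that gadget is unused, and no other double claw passes through it. This situation therefore occurs at most $2|\Sigma|$ times. Hence at least $q-3|\Sigma|\ge q/2$ double claws avoid $\Sigma$ and use consecutive gadgets. Call them *good*.

Let a good double claw of length $s$ use the gadgets at $y<y'$. Since $y'-y\ge20$, the outer center is adjacent neither to the inner center nor to the two single vertices attached to it. Both centers are therefore adjacent to the middle set, which must contain $y+3,\dots,y'-1$.

By (G2), the middle set misses a gate of each gadget. By (G1), it is then contained in the union of the two gadgets and the stretch between them. Consequently,
$$s-5\le y'-y\le s+3.\tag{6}$$

**Step 5: the union bound.** Each part of the splitting meets $V(\Gamma)$ in a nonempty set that is connected in $\Gamma$. Define the *record* of the witness to be this recursive splitting of $V(\Gamma)$, together with the set of centers of the good double claws.

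A record specifies at least $q/2$ leaves $i$ and, for each, a pair of windows. These pairs are disjoint, and the sites chosen in the $i$th pair must satisfy (6) with $s=s_i$. Sites are at least $20$ apart. Given the choice in one window of a pair, at most one of the $N$ choices in the other satisfies (6). By independence, a fixed record is realized with probability at most $N^{-q/2}$.

We now count records. There are at most $2^{9q}$ sets of centers. For any splitting, one can build from the leaves upward a spanning tree of $\Gamma$ in which every part induces a subtree. There are at most $2^{13q}$ spanning trees. Given the tree, the split at an internal node $\alpha$ is determined by an edge and a choice of side. This gives at most $2z_\alpha$ options, where $z_\alpha$ is the number of vertices of $\Gamma$ in the part at $\alpha$.

By (4), along any chain of nodes we have $\sum_\alpha t_\alpha^{-1}\le2\Delta$ and $\sum_\alpha t_\alpha^{-1/2}\le4\Delta$. Sum the first bound over the vertices of $\Gamma$ and the second over the leaves of $\tau$. This gives, for sums over all internal nodes,
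$$\sum_\alpha\frac{z_\alpha}{t_\alpha}\le18\Delta q,\qquad\sum_\alpha\sqrt{t_\alpha}\le4\Delta q .$$
Since $\log z\le z/t+\log t\le z/t+\sqrt t$, every splitting satisfies $\prod_\alpha2z_\alpha\le2^qe^{22\Delta q}$. Choosing the options uniformly from the root downward thus produces each compatible splitting with probability at least $2^{-q}e^{-22\Delta q}$. So at most $2^qe^{22\Delta q}$ splittings are compatible with a given spanning tree.

Altogether there are at most $2^{23q}e^{22\Delta q}\le e^{28\Delta q}$ records. Therefore
$$\Pr(S\in\mathcal F_\tau)\le e^{28\Delta q}N^{-q/2}\le2^{-q},$$
which is (5). ∎

### 6.3 Proof of Theorem 6

Suppose that $A_1,\dots,A_k$ are connected, pairwise disjoint and pairwise nonadjacent, with $|A_j|=j$ and $k(k+1)<n$. For $I\subseteq\{1,\dots,k\}$, put $S_I=\bigcup_{j\in I}A_j$. Let $\mathcal F_I$ be the product of the families $\mathcal C_j$ with $j\in I$, the empty product being $\{\emptyset\}$.

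We have $S_I\in\mathcal F_I$. If $S_{I'}\in\mathcal F_I$, each connected piece lies in one component of $S_{I'}$, so either $I=I'$ or $|I|>|I'|$. The corresponding accessible functions therefore form a triangular matrix on the sets $S_{I'}$, with nonzero diagonal. Theorem 3(b) gives $D\ge2^k$. It remains to find the sets $A_j$.

If $\Delta^2k^3<n$, then $k(k+1)<n$, and we choose the sets greedily. Let $Z$ be the closed neighborhood of $A_1\cup\dots\cup A_{j-1}$, so $|Z|\le\Delta k^2$. For $j\ge2$, the graph $G-Z$ has at most $\Delta|Z|$ components. If they all had fewer than $j$ vertices, then
$$n\le|Z|\big(1+\Delta(k-1)\big)\le\Delta^2k^3,$$
a contradiction. Some component therefore contains a suitable $A_j$.

Now suppose that $n_3\le\sqrt n$ and $k=\lfloor\sqrt n/(4\Delta)\rfloor\ge1$. Deleting the branch vertices leaves at most $\Delta\sqrt n$ paths. Cut them into blocks of $k+1$ consecutive vertices, discarding at most $k$ vertices from each path. The blocks cover at least
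$$n-\sqrt n-\Delta k\sqrt n\ \ge\ n/2\ \ge\ k(k+1)$$
vertices. Take $A_j$ to be the first $j$ vertices of the $j$th block. ∎
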